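# How far from normal is a typical projection? Sharp constants in the Diaconis–Freedman theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ vectors in $\mathbb R^d$ with mean squared length $\sigma^2d$ and second moment at most $B$ in every direction, and project them onto a random $k$-dimensional subspace. For fixed $\sigma$ and $d/B\to\infty$, we show that orthogonal data maximize the expected bounded-Lipschitz distance to Gaussian. This holds up to a factor $1+o(1)$, uniform in $n$ and $k$, and an explicit additive term that vanishes when the lengths are equal. It gives an asymptotically optimal form, leading constant included, of E. Meckes's quantitative Diaconis–Freedman theorem. For fixed $k\ge3$ we also determine the typical distance for individual data sets. If the lengths are nearly equal, the lines through the data points make angles bounded below, and $n=o((d/B)^{k/2})$, then this distance is asymptotic to $\sigma c_kn^{-1/k}$, where $c_k$ depends only on $k$.

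## 1. Gaussian projections of high-dimensional data

The starting point is the following limit theorem.

**Theorem (Diaconis–Freedman [9]).** *Consider a sequence of data sets $x_1,\dots,x_n\in\mathbb R^d$ with $n,d\to\infty$, and let $I,J$ be independent uniform indices. Suppose that $|x_I|^2/d\to\sigma^2>0$ and $\langle x_I,x_J\rangle/d\to0$ in probability. Then the empirical law of the data projected onto a uniform random direction tends to $\mathcal N(0,\sigma^2)$, weakly in probability.*

A Gaussian-looking view of the data is therefore to be expected. To judge a particular view, one has to know how close to Gaussian it ought to be.

Following Meckes [16], define $\sigma>0$, $A$ and $B$ by
$$\sigma^2d=\frac1n\sum_i|x_i|^2,\qquad A=\frac1n\sum_i\big|\sigma^{-2}|x_i|^2-d\big|,\qquad B=\sup_{|v|=1}\frac1n\sum_i\langle v,x_i\rangle^2 .$$
Note that $1\le\sigma^2d/B\le d$. Let $\theta$ be a uniform point of the Stiefel manifold $\mathfrak W_{d,k}$, viewed as a $k\times d$ matrix with orthonormal rows. Let $X_\theta$ be uniform on the points $\theta x_i$, let $Z$ be standard Gaussian in $\mathbb R^k$, and put
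$$D=d_{BL}(X_\theta,\sigma Z)=\sup_{\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1}\Big|\frac1n\sum_if(\theta x_i)-\mathbb Ef(\sigma Z)\Big| .$$
Concentration of measure gives universal constants $C,c$ such that [17, Theorem 8]
$$\mathbb P\big[|D-\mathbb ED|>t\big]\le Ce^{-cdt^2/B}\qquad(t>0).\tag{1}$$

The main theorem of [16] bounds $\mathbb P[D>\epsilon]$ by $Ce^{-cd\epsilon^2/B}$ for $\epsilon$ above the threshold $C^kBd^{-2/(5k+4)}$. The published version [17] has the exponent $2/(9k+4)$ and an additional term involving $A$. For centered data with $B=1$ and $A=O(\sqrt d)$, Meckes [18] later proved
$$\mathbb ED\le C(k+\log d)\,k^{-2/3}d^{-2/(3k+4)},$$
and showed that $2\log d/\log\log d$ is the critical size of $k$. Under similar assumptions, with a Gaussian matrix in place of $\theta$, Reeves [19] bounded the expected squared quadratic Wasserstein distance by $C(d^{-1/4}+kd^{-2/(k+4)})$. The extensive theory for $k=1$ is presented in [5].

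We ask for asymptotic equalities.

**Question 1.** Which data have the least Gaussian projections, and how far from Gaussian are those projections?

**Question 2.** For a given data set, what value of $D$ is typical? It is suggested in [16] that a projection much closer to Gaussian than this value may be of interest.

## 2. Answers to the two questions

For real $m\in[1,d]$, let $\Delta=\Delta(\sigma,d,k,m)$ be the value of $\mathbb ED$ when the data are $\lceil m\rceil$ pairwise orthogonal vectors of length $\sigma\sqrt d$. These data have $A=0$ and $B=\sigma^2d/\lceil m\rceil$.

**Theorem 1.** *For every $\sigma,\eta>0$ there is $m_0=m_0(\sigma,\eta)$ with the following property. If $m\ge m_0$, then for every data set with parameter $\sigma$ and $B\le\sigma^2d/m$, and every $1\le k\le d$,*
$$\mathbb ED\le(1+\eta)\Delta+(1+\sigma\sqrt k)\frac Ad .$$
*Consequently, for all $t>0$,*
$$\mathbb P\Big[D>(1+\eta)\Delta+(1+\sigma\sqrt k)\frac Ad+t\Big]\le Ce^{-cdt^2/B}.$$

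To describe $\Delta$, let $\mathcal F$ be the class of 1-Lipschitz functions on $\mathbb R^k$ bounded in absolute value by $1/\sigma$. For $k\ge3$, let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^k$, let $Q_L=[-L/2,L/2)^k$, and set
$$\beta_k=\lim_{L\to\infty}L^{-k}\,\mathbb E\sup\Big\{\int_{Q_L}f\,d\Pi:\ \mathrm{Lip}(f)\le1,\ \int_{Q_L}f\,dx=0\Big\},\qquad c_k=\sqrt{2\pi}\Big(\frac k{k-1}\Big)^{k/2}\beta_k .$$
The number $\beta_k\in(0,\infty)$ is the classical cost per unit volume of matching $\Pi$ to Lebesgue measure.

**Theorem 2.** *Fix $\sigma$ and let $m\to\infty$, with $d\ge\max(m,k)$.*

1. *If $k=1$ and $m/d\to b$, then $\Delta\sim\sigma m^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}W_b(f)$. Here $W_b$ is the centered Gaussian process, linear in $f$, with*
$$\mathbb EW_b(f)^2=\operatorname{Var}f(Z)-\tfrac b2\big(\mathbb EZf'(Z)\big)^2 .$$
2. *If $k=2$, then $\Delta$ is asymptotic to the expected bounded-Lipschitz distance between $\sigma Z$ and the empirical law of $\lceil m\rceil$ independent copies of $\sigma Z$. This has order $\sqrt{(\log m)/m}$.*
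3. *If $k\ge3$ is fixed, then $\Delta\sim\sigma c_k\,m^{-1/k}$.*
4. *If $k\to\infty$ at any rate, then $\Delta\sim\min\{2,\sigma\sqrt k\,m^{-1/k}\}$.*

For example, for fixed $k\ge3$, bounded $B$ and $A=O(\sqrt d)$, the threshold of [16] becomes
$$(1+o(1))\,c_k\,\sigma^{1-2/k}(B/d)^{1/k}.$$
The coefficient of $\Delta$ in the bound on $\mathbb ED$ cannot be taken below one, by the definition of $\Delta$. For $k\ge2$ the same is true of the tail bound. Indeed $m\Delta^2\to\infty$, so (1) gives $D/\Delta\to1$ in probability for orthogonal data. Part 4 describes the whole transition at the critical dimension of [18].

For $k\ge3$ and data without near-duplicates, Question 2 has a universal answer.

**Theorem 3.** *Fix $\sigma>0$, $k\ge3$ and $\delta\in(0,\frac12]$. Consider a sequence of data sets of nonzero vectors such that $|\langle x_i,x_j\rangle|\le(1-\delta)|x_i||x_j|$ for $i\ne j$, and*
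$$n\to\infty,\qquad n^{2/k}B/d\to0,\qquad n^{1/k}A/d\to0 .$$
*Then $\mathbb ED\sim\sigma c_kn^{-1/k}$. Moreover, for each $\eta>0$, eventually along the sequence,*
$$\mathbb P\big[|n^{1/k}D-\sigma c_k|>\eta\big]\le C\exp\Big(-\frac{c\eta^2d}{Bn^{2/k}}\Big).$$

If $B$ is bounded and $A=O(\sqrt d)$, this allows any $n=o(d^{k/2})$, far more than the $kd$ entries of $\theta$. The proofs use compactness and give no rates for the $o(1)$ terms.

**Related work and methods.** Orthogonal data project essentially to an independent Gaussian sample, so Theorem 2 is close to the theory of random matching. See [1, 10, 13], and [15] for Gaussian samples. The planar matching constant on the torus was recently identified in [2]; we do not evaluate its analogue in part 2. The contribution here is the comparison, with no loss in the constant, for general data, whose projections are dependent.

The localization in Section 6 by free and boundary functionals follows Barthe and Bordenave [3]. The closest precursor of Lemma 12 is the theorem of Benjamini, Schramm and Sodin [4] that one-dimensional projections of suitably separated points are locally Poisson. For general data the local limit need not be Poisson, and we prove domination in convex order instead, using a size-bias coupling of the kind familiar from the Chen–Stein method. Other borrowed tools are credited where they appear.

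## 3. Passing to a Gaussian matrix

Write $\gamma$ for the law of $Z$, $\varphi$ for its density, and $\|\zeta\|=\sup_{f\in\mathcal F}\zeta(f)$ for a signed measure $\zeta$. Then $D=\sigma\|\mathrm{law}(X_\theta/\sigma)-\gamma\|$. In Sections 3–7, constants may depend on $\sigma$.

Call a finitely supported probability measure $\mu$ on $\mathbb S^{d-1}$ *$m$-spread* if $\int uu^Td\mu\le I/m$. Let $G$ be a $k\times d$ matrix of independent standard Gaussians. Denote by $\tilde\nu$ and $\nu$ the images of $\mu$ under $\sqrt d\,\theta$ and $G$, respectively, so that $\mathbb E\nu=\gamma$. In the *orthogonal case*, $\mu$ is uniform on $\lceil m\rceil$ orthonormal vectors. Then $\Delta=\sigma\mathbb E\|\tilde\nu-\gamma\|$, and $\nu$ is the empirical law of an independent sample from $\gamma$.

**Lemma 4.** *If $B\le\sigma^2d/m$, there is an $m$-spread $\mu$ with*
$$\mathbb ED\le\sigma\mathbb E\|\tilde\nu-\gamma\|+(1+\sigma\sqrt k)A/d .$$
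*Moreover, for every $\mu$,*
$$\big|\mathbb E\|\tilde\nu-\gamma\|-\mathbb E\|\nu-\gamma\|\big|\le(k+1)/\sqrt d .\tag{2}$$

*Proof.* For $x_i\neq0$, put mass $n^{-1}\min\{1,|x_i|^2/(\sigma^2d)\}$ at $u_i=x_i/|x_i|$. The total mass is $1-A/(2d)$, and the second moment matrix $\Sigma$ is at most $I/m$. Since $m\le d$, the trace of $I/m-\Sigma$ is at least $A/(2d)$. The missing mass can thus be placed on eigenvectors of $I/m-\Sigma$ to give an $m$-spread $\mu$.

Replacing mass $A/(2d)$ costs at most $A/(\sigma d)$ in $\|\cdot\|$. Moving the remaining mass from $\theta x_i/\sigma$ to $\sqrt d\,\theta u_i$ costs on average at most
$$\frac{\sqrt k}n\sum_i\Big|\frac{|x_i|}{\sigma\sqrt d}-1\Big|\le\frac{\sqrt k\,A}d .$$

For (2), write $G=S\sqrt d\,\theta$, where $S=(GG^T/d)^{1/2}$ is independent of $\theta$. For a unit vector $u$,
$$\mathbb E|Gu-\sqrt d\,\theta u|^2=\mathbb E\|S-I\|_{HS}^2\le\mathbb E\|S^2-I\|_{HS}^2=k(k+1)/d.\qquad\square$$

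**Lemma 5.** *If $\mu$ is $m$-spread, then for $h:\mathbb S^{d-1}\to\mathbb R^k$ and $g\in L^2(\gamma)$,*
$$\Big\|\int h(u)u^Td\mu\Big\|_{HS}^2\le\frac1m\int|h|^2d\mu,\qquad \operatorname{Var}\nu(g)\le\frac1m\operatorname{Var}_\gamma g .\tag{3}$$

*Proof.* For the first bound, test each row against a unit vector and apply Cauchy–Schwarz.

For the second, let $g_j$ be the Hermite component of $g$ of degree $j$. Then
$$\operatorname{Var}\nu(g)=\sum_{j\ge1}\|g_j\|_2^2\iint\langle u,v\rangle^jd\mu\,d\mu .$$
For $j=1$ the double integral is $|\int u\,d\mu|^2\le1/m$. For $j\ge2$ it is at most $\iint\langle u,v\rangle^2d\mu\,d\mu\le1/m$. $\square$

## 4. Projections onto a line

We use a consequence of Chatterjee's second order Poincaré inequality [7, Theorem 2.2]. Let $F$ be a $C^2$ function of a standard Gaussian vector, with $|\nabla F|\le\kappa_1$, $\|\nabla^2F\|_{op}\le\kappa_2$ and variance $s^2>0$. Then
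$$d_{TV}\big(F,\mathcal N(\mathbb EF,s^2)\big)\le2\sqrt5\,\kappa_1\kappa_2/s^2 .\tag{4}$$

**Proposition 6.** *Let $k=1$, $m\to\infty$ and $m/d\to b$. For $m$-spread measures,*
$$\limsup\sqrt m\,\mathbb E\|\tilde\nu-\gamma\|\le\mathbb E\sup_{\mathcal F}W_b\in(0,\infty).$$
*In the orthogonal case the sequence converges to the right-hand side.*

*Proof.* Let $\Phi$ be the normal distribution function and $Y(x)=\sqrt m\,(\nu(-\infty,x]-\Phi(x))$. Define $\tilde Y$ in the same way from $\tilde\nu$. Then $\sqrt m\|\tilde\nu-\gamma\|=\sup_{f\in\mathcal F}\int f'\tilde Y$ is a continuous seminorm of $\tilde Y\in L^1(\mathbb R)$.

By (3),
$$\mathbb EY(x)^2\le\Phi(x)(1-\Phi(x)),\qquad\mathbb E(Y(x+h)-Y(x))^2\le\gamma((x,x+h]).$$
So $\|Y\|_1$ has bounded second moment. Also, truncating $Y$ and averaging it over short intervals approximates it in $\mathbb E\|\cdot\|_1$, uniformly in $m$, by an element of a fixed finite-dimensional space. Hence $Y$ is tight in $L^1$.

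Let $S=|G|/\sqrt d$. The variable $T=\sqrt m(S-1)$ is independent of $\tilde Y$, satisfies $\mathbb ET^2\le2$, and tends in law to $\mathcal N(0,b/2)$. We have
$$\tilde Y(x)=Y(Sx)+\sqrt m\,(\Phi(Sx)-\Phi(x)).$$
Dilations are strongly continuous on $L^1$, so tightness gives
$$Y=\tilde Y-T\,x\varphi(x)+o_{\mathbb P}(1)\quad\text{in }L^1 .\tag{5}$$
Pass to a subsequence along which $(Y,\tilde Y,T)$ converges in law to $(Y_\infty,\tilde Y_\infty,T_\infty)$.

Suppose $f'\in C_c^\infty$. As a function of $G$, $\sqrt m\,\nu(f)$ has gradient of norm at most $\|f'\|_\infty$, by (3). Its Hessian $\sqrt m\int f''(Gu)uu^Td\mu$ has norm at most $\|f''\|_\infty/\sqrt m$. By (3) and (4), $\int f'Y_\infty$ is centered Gaussian, possibly degenerate, with variance at most $\operatorname{Var}_\gamma f$. In the orthogonal case the variance equals $\operatorname{Var}_\gamma f$.

Dividing characteristic functions in (5) shows that $\int f'\tilde Y_\infty$ is centered Gaussian with variance at most
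$$\operatorname{Var}_\gamma f-\tfrac b2\big(\mathbb EZf'(Z)\big)^2,$$
again with equality in the orthogonal case. Bounded almost everywhere approximation of $f'$ extends this to all Lipschitz $f$. The orthogonal case therefore realizes $W_b$, which is nonzero on odd functions.

Domination of covariances gives $\mathbb E\sup_{\mathcal F}\int f'\tilde Y_\infty\le\mathbb E\sup_{\mathcal F}W_b$. Finally, expectations converge along the subsequence, because $\|\tilde Y\|_1\le\|Y\|_1+|T|\int|y|\,d\tilde\nu$ has bounded second moment. $\square$

## 5. Projections onto a plane

For $k=2$, all scales between $m^{-1/2}$ and $1$ contribute, and there is no tight limit. We use a martingale comparison instead. The next lemma is the standard completion of a martingale to a Gaussian; compare [11].

**Lemma 7.** *Let $M$ be a continuous finite-dimensional martingale with $M_0=0$. Suppose that $[M]_1\le\Sigma$ almost surely, for a deterministic matrix $\Sigma$. Then the expectation of any seminorm of $M_1$ is at most its expectation under $\mathcal N(0,\Sigma)$.*

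*Proof.* We have $\mathbb E\exp(i\langle t,M_1\rangle+\frac12t^T[M]_1t)=1$. So if $Z'$ is an independent standard Gaussian vector, $M_1+(\Sigma-[M]_1)^{1/2}Z'$ has law $\mathcal N(0,\Sigma)$. Apply Jensen's inequality to $Z'$. $\square$

Divide the plane into grid cells of side $h$, where $1/h\ge2$ is an integer. Let $f_h$ be obtained by averaging $f$ over each cell. For a square $K$ with integer corners, let $\mathcal H_K$ be the space of functions that are constant on cells and vanish off $K$. For a linear functional $Y$ on $\mathcal H_K$, put $\|Y\|_K=\sup_{f\in\mathcal F}Y(f_h1_K)$. The following is the Fourier argument of Bobkov and Ledoux [6].

**Lemma 8.** *If $Y$ is random and $\mathbb EY(g)^2\le\kappa\int g^2dx$ on $\mathcal H_K$, then $\mathbb E\|Y\|_K\le C\sqrt{\kappa\log(1/h)}$, where $C$ depends only on $\sigma$ and the side of $K$.*

*Proof.* Write $Y(g)=\int gy$ with $y\in\mathcal H_K$. Let $e_j$ be the orthonormal cosine basis of $K$, with Neumann eigenvalues $\lambda_j$, and let $y_j=\int ye_j$. Then $\mathbb Ey_j^2\le\kappa$ and $\sum_j\mathbb Ey_j^2\le\kappa\dim\mathcal H_K=\kappa|K|h^{-2}$. Since $\mathcal F$ is bounded in $H^1(K)$,
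$$\|Y\|_K^2\le C\sum_j\frac{y_j^2}{1+\lambda_j}.$$
Use the first estimate for $\lambda_j\le h^{-2}$ and the second for the other terms. $\square$

**Proposition 9.** *Let $k=2$ and $\omega_m=\sqrt{(\log m)/m}$, and let $\nu_0$ denote $\nu$ in the orthogonal case. Then $c\,\omega_m\le\mathbb E\|\nu_0-\gamma\|\le C\omega_m$ for large $m$, and for $m$-spread measures*
$$\mathbb E\|\nu-\gamma\|\le\mathbb E\|\nu_0-\gamma\|+o(\omega_m).$$

*Proof.* Choose $h\sim m^{-1/2}(\log m)^{1/4}$ and $\tau=m^{-1}(\log m)^{1/4}$. Then $h=o(\omega_m)$, $m\tau\to\infty$ and $\sqrt\tau/h\to0$.

Replacing $f$ by $f_h$ costs $O(h)$. By (3), Lemma 8 applies to $\nu-\gamma$ on each unit square $K'$ with $\kappa=\sup_{K'}\varphi/m$. Summing over unit squares gives $\mathbb E\|\nu-\gamma\|\le C\omega_m$ and
$$\big|\mathbb E\|\nu-\gamma\|-\mathbb E\|\nu-\gamma\|_K\big|\le(\epsilon_K+o(1))\,\omega_m,\tag{6}$$
where $\epsilon_K\to0$ as $K\uparrow\mathbb R^2$.

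By [1], the empirical law of $N$ independent uniform points of the unit square has expected $W_1$ distance at least $c\sqrt{(\log N)/N}$ from Lebesgue measure. Composing test functions with the contraction $(\Phi,\Phi)$ gives $\mathbb E\|\nu_0-\gamma\|\ge c\,\omega_m$.

Now fix $K$, and let $\Gamma$ be the centered Gaussian functional on $\mathcal H_K$ with $\mathbb E\Gamma(g)^2=\gamma(g^2)$. By (6), it suffices to prove
$$\mathbb E\|\nu-\gamma\|_K\le m^{-1/2}\mathbb E\|\Gamma\|_K+o(\omega_m),\qquad\mathbb E\|\nu_0-\gamma\|_K=m^{-1/2}\mathbb E\|\Gamma\|_K+o(\omega_m).\tag{7}$$

*The inequality in (7).* Let $(G_s)_{0\le s\le1}$ be a matrix Brownian motion with $G_1=G$, and let $\varphi_s$ be the density of $\mathcal N(0,sI)$. For $g\in\mathcal H_K$ put $g_s=g*\varphi_{1-s}$. Itô's formula gives
$$(\nu-\gamma)(g)=\int_0^1\Big\langle\int\nabla g_s(G_su)\,u^Td\mu(u),\,dG_s\Big\rangle .$$
We will use the usual energy relations for the heat flow:
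$$\int_0^1\!\!\int|\nabla g_s|^2\varphi_s\,dz\,ds=\operatorname{Var}_\gamma g,\qquad\int_0^1\!\!\int|\nabla g_s|^2dz\,ds\le\int g^2dz .\tag{8}$$

For $s<1-\tau$, let $p_s(z)=\int\varphi_\tau(z-G_su)\,d\mu(u)$, which has mean $\varphi_{s+\tau}(z)$. For a weight $w:\mathbb R^2\to[0,1]$ define
$$I_s[w](g)=\iint w(z)\,\nabla g_{s+\tau}(z)\,\varphi_\tau(z-G_su)\,u^T\,dz\,d\mu(u).$$
The integrand in Itô's formula is $I_s[1](g)$. By (3) and Jensen's inequality,
$$\|I_s[w](g)\|_{HS}^2\le\frac1m\int w^2|\nabla g_{s+\tau}|^2p_s\,dz .\tag{9}$$
Take the adapted weight $w_s=\min\{1,\varphi_{s+\tau}/p_s\}$, and write $\nu-\gamma=M+M'+M''$. Here $M$ and $M'$ are the stochastic integrals of $I_s[w_s]$ and $I_s[1-w_s]$ over $[0,1-\tau]$, and $M''$ is the contribution of $[1-\tau,1]$.

Since $w_s^2p_s\le\varphi_{s+\tau}$, (8) and (9) bound the quadratic variation of $M(g)$ by $\gamma(g^2)/m$, simultaneously for all $g$. Lemma 7 gives $\mathbb E\|M\|_K\le m^{-1/2}\mathbb E\|\Gamma\|_K$.

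For $M'$, note that $(1-w_s)^2p_s\le|p_s-\varphi_{s+\tau}|$. By (3) and $\varphi_\tau\le1/\tau$,
$$\mathbb E|p_s-\varphi_{s+\tau}|\le\Big(\frac{\varphi_{s+\tau}}{m\tau}\Big)^{1/2}\le\frac{1+\varphi_{s+\tau}}{\sqrt{m\tau}} .$$
Thus (8) and (9) give $\mathbb EM'(g)^2\le2m^{-1}(m\tau)^{-1/2}\int g^2$.

For $M''$, let $(b_s)$ be a planar Brownian motion. By (3) and the Itô isometry,
$$m\,\mathbb EM''(g)^2\le\mathbb E\operatorname{Var}\big(g(b_1)\mid b_{1-\tau}\big)\le\mathbb E\big(g(b_1)-g(b_{1-\tau})\big)^2\le C\frac{\sqrt\tau}h\int g^2 .$$
For the last step, the joint density of $(b_{1-\tau},b_1)$ at $(y,z)$ is at most $\varphi_\tau(z-y)$, and $\int_Q\mathbb P[y+\sqrt\tau Z\notin Q]\,dy\le Ch\sqrt\tau$ for each cell $Q$.

By Lemma 8, both $M'$ and $M''$ contribute $o(\omega_m)$.

*The equality in (7).* Let $N=\lceil m\rceil$. Extend the sample defining $\nu_0$ to an infinite sequence, and let $\Xi$ be the counting measure of its first $N'$ points, where $N'$ is an independent Poisson variable of mean $N$. Then
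$$\Xi-N\gamma=N(\nu_0-\gamma)+(N'-N)\gamma+R_1,\qquad\mathbb ER_1(g)^2\le\sqrt N\,\gamma(g^2).$$
The counts of $\Xi$ in the cells of $K$ are independent Poisson variables whose means tend to infinity uniformly. After standardization, each can be coupled to a standard Gaussian with $L^2$ error $o(1)$. Coupling the cells independently gives
$$\Xi-N\gamma=\sqrt N\,\Gamma+R_2,\qquad\mathbb ER_2(g)^2\le o(N)\,\gamma(g^2).$$
Divide by $N$, apply Lemma 8 to $R_1$, $R_2$ and $\Gamma$, and use $\mathbb E|N'-N|\le\sqrt N$. $\square$

## 6. Projections of fixed dimension at least three

Here the main contribution comes from the scale of the spacing between projected points. In this section $k\ge3$ and $\delta\in(0,\frac12]$ are fixed, and constants may depend on them. Call unit vectors $u,v$ *near* if $|\langle u,v\rangle|>1-\delta$, and *far* otherwise.

**Proposition 10.** *Consider a sequence of $m$-spread measures $\mu$ and real numbers $N\to\infty$ such that $N^{2/k}/m\to0$ and*
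$$\mu\{v:v\text{ is near }u\}\le1/N\qquad\text{for all }u\in\operatorname{supp}\mu .$$
*Then $\limsup N^{1/k}\,\mathbb E\|\nu-\gamma\|\le c_k$. If in addition $\mu$ is uniform on $N$ points, then $N^{1/k}\,\mathbb E\|\nu-\gamma\|\to c_k$.*

For a cube $Q$, let $f_Q$ be the Lebesgue average of $f$ over $Q$, and define
$$U_Q(\zeta)=\sup_{\mathrm{Lip}(f)\le1}\int_Q(f-f_Q)\,d\zeta,\qquad U^\circ_Q(\zeta)=\sup_{\mathrm{Lip}(f)\le1,\ f|_{\partial Q}=0}\int_Qf\,d\zeta .$$
Note that $U_Q$ vanishes on multiples of Lebesgue measure. If $\mathcal Q_j$ are nested grids of mesh $2^j\ell$, and $Q^+$ denotes the parent of $Q$, then
$$\int f\,d\zeta=\sum_{Q\in\mathcal Q_0}\int_Q(f-f_Q)\,d\zeta+\sum_{0\le j<J}\sum_{Q\in\mathcal Q_j}(f_Q-f_{Q^+})\zeta(Q)+\sum_{Q\in\mathcal Q_J}f_Q\,\zeta(Q).\tag{10}$$
This is the usual dyadic decomposition; see for instance [8].

### 6.1. The matching constant

Let $\zeta=\Pi-dx$, $\beta(L)=L^{-k}\mathbb EU_{Q_L}(\zeta)$ and $\beta^\circ(L)=L^{-k}\mathbb EU^\circ_{Q_L}(\zeta)$. The equality of matching constants under different boundary conditions is the subject of Huesmann and Wachtel [14]. We include a proof of the form we need, with no claim of novelty.

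**Lemma 11.** *The function $\beta$ is bounded on $(0,\infty)$. As $L\to\infty$, $\beta(L)$ and $\beta^\circ(L)$ have a common limit $\beta_k>0$.*

*Proof.* For a random 1-Lipschitz function $f$ on $\mathbb R^k$, put
$$J_\ell(f,y)=\ell^{-k}\,\mathbb E\int_{y+Q_\ell}(f-f_{y+Q_\ell})\,d\zeta,$$
so that $|J_\ell|\le C\ell$. If $1\le\ell\le L$ and $f$ has a zero in $\overline{Q_L}$, then
$$\Big|\mathbb E\int_{Q_L}f\,d\zeta-\int_{Q_L}J_\ell(f,y)\,dy\Big|\le CL^k\big(\ell^{1-k/2}+\ell^2/L\big).\tag{11}$$
To see this, take any grid of mesh $\ell$, enclose $Q_L$ in a cube of side $2^J\ell\le6L$ made of its cells, and apply (10) to $\zeta|_{Q_L}$. Since $\mathbb E|\zeta(Q\cap Q_L)|\le|Q|^{1/2}$, the last two sums contribute at most $CL^k\ell^{1-k/2}$. Cells near $\partial Q_L$ contribute at most $C\ell^2L^{k-1}$. Averaging over translations of the grid gives (11).

Taking $\ell=1$, and using $\beta(L)\le CL$ for $L<1$, shows that $\beta$ is bounded. Directly from the definitions, $\beta^\circ(L)\le\beta(L)+CL^{1-k/2}$. The test function $-\operatorname{dist}(\cdot,\Pi\cup Q_L^c)$ gives $\liminf\beta^\circ>0$. It remains to prove $\liminf\beta^\circ\ge\bar\beta:=\limsup\beta$.

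Choose a measurable 1-Lipschitz function $f_L(\cdot\,;\Pi)$ with mean zero on $Q_L$ and $\mathbb E\int_{Q_L}f_L\,d\zeta\ge L^k\beta(L)-1$. Averaging it with $f_L(-x;-\Pi)$, we may assume that $\mathbb Ef_L$ is even. Let $\Pi+y$ denote the configuration translated by $y$, and set
$$g_L(x;\Pi)=L^{-k}\int_{Q_L}\big[f_L(x+y;\Pi+y)-f_L(y;\Pi+y)\big]dy .$$
This function is 1-Lipschitz, vanishes at $0$, and has even expectation. A change of variables gives, for fixed $x,z$,
$$g_L(x+z;\Pi)=g_L(x;\Pi)+g_L(z;\Pi-x)+O(1/L).\tag{12}$$
By stationarity and (11), $J_\ell(g_L,0)\ge\beta(L)-C\ell^{1-k/2}-o(1)$ for fixed $\ell$.

Take a sequence along which $\beta(L)\to\bar\beta$ and $g_L(x)$ converges weakly in $L^2(\mathbb P)$ for every rational $x$. The limit $g$ extends to a random 1-Lipschitz function, and weak convergence then holds for every $x$. Approximation by step functions shows that $J_\ell(g_L,0)\to J_\ell(g,0)$. The limit satisfies (12) with no error term. Therefore
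$$J_\ell(g,y)=J_\ell(g,0)\ge\bar\beta-C\ell^{1-k/2}\qquad\text{for all }y .$$
Also $\mathbb Eg$ is additive and even, hence zero. Now $g(jx;\Pi)=\sum_{0\le i<j}g(x;\Pi-ix)$, and nonzero translations of $\Pi$ are ergodic. So $g(jx)/j\to0$ in $L^1$. By the Lipschitz property, $\mathbb E\sup_{Q_L}|g|=o(L)$ as $L\to\infty$ through all real values.

Let $\hat g$ be $g$ truncated at the levels $\pm\operatorname{dist}(\cdot,Q_L^c)$. It is admissible for $U^\circ_{Q_L}$. For $y\in Q_L$ it equals $g$ on $y+Q_\ell$, unless $y$ is within $\sup_{Q_L}|g|+\ell\sqrt k$ of $\partial Q_L$. By Cauchy–Schwarz, the average of $|J_\ell(\hat g,y)-J_\ell(g,y)|$ over $Q_L$ tends to zero. Applying (11) to $\hat g$ gives $\liminf\beta^\circ\ge\bar\beta-C\ell^{1-k/2}$. Let $\ell\to\infty$. $\square$

### 6.2. Local comparison with a Poisson process

Assume the hypotheses of Proposition 10. For every cube $Q$ of side at most one,
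$$\operatorname{Var}\nu(Q)\le\frac{\gamma(Q)}N+\frac Cm|Q|^2e^{-c\operatorname{dist}(0,Q)^2}.\tag{13}$$
Indeed, integrate $\operatorname{Cov}(1_Q(Gu),1_Q(Gv))$ against $\mu\otimes\mu$. Near pairs contribute at most $\gamma(Q)/N$. For a far pair with $\rho=\langle u,v\rangle$, Taylor's formula in $\rho$ shows that the density of $(Gu,Gv)$ is
$$\varphi(y)\varphi(z)\big(1+\rho\langle y,z\rangle\big)+O\big(\rho^2e^{-(|y|^2+|z|^2)/5}\big).$$
We have $\iint\rho^2\le1/m$ and $|\iint_{\rm far}\rho|\le|\iint\rho|+2\iint\rho^2\le3/m$, which proves (13).

Put $a=N^{1/k}$. Given points $x_N\to x$ in $\mathbb R^k$, let $\xi$ be $N$ times the image of $\nu$ under $y\mapsto a(y-x_N)$. Its mean has density $\varphi(x_N+z/a)$, which tends uniformly on bounded sets to $\lambda:=\varphi(x)$. Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$.

**Lemma 12.** *For every fixed cube $Q$, $\limsup\mathbb EU_Q(\xi)\le\mathbb EU_Q(\Pi_\lambda)$. If $\mu$ is uniform on $N$ points, then also $\mathbb EU_Q^\circ(\xi-\mathbb E\xi)\to\mathbb EU_Q^\circ(\Pi_\lambda-\lambda\,dz)$.*

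*Proof. Step 1: discretization.* Tile $Q$ by finitely many cubes $C_j$ of diameter at most $\epsilon$, with centers $z_j$. Choose smooth functions $0\le\psi_j\le1_{C_j}$ with $\int\psi_j\ge(1-\epsilon)|C_j|$. Let $\psi=(\psi_j)_j$ and $\lambda_j=\lambda\int\psi_j$. For a $k\times d$ matrix $M$ put
$$X(M)=N\int\psi\big(a(Mv-x_N)\big)\,d\mu(v),\qquad X=X(G)=(\xi(\psi_j))_j .$$

Replacing $\xi$ by $\sum X_j\delta_{z_j}$ changes the expectations in the lemma by $O_Q(\epsilon)$. So does replacing $\Pi_\lambda$ by $\sum\Pi_\lambda(\psi_j)\delta_{z_j}$, or, by thinning, by $\sum P_j\delta_{z_j}$, where the $P_j$ are independent Poisson variables with means $\lambda_j$. Both functionals are convex and Lipschitz in the coefficients, and $X$ is bounded in $L^2$ by (13).

It is therefore enough to show that every subsequential limit $X_\infty$ of $X$ is dominated by $(P_j)$ in convex order, and has the law of $(\Pi_\lambda(\psi_j))$ in the uniform case. Constants below may depend on $Q$, $x$ and $\psi$.

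*Step 2: conditioning on one point.* Fix $u\in\operatorname{supp}\mu$ and $y$ with $a(y-x_N)\in Q$. The matrix $G^y=G(I-uu^T)+yu^T$ has the law of $G$ given $Gu=y$. We construct a standard Gaussian matrix $G'$ and a random vector $\chi$, *independent of $G'$*, such that
$$\chi_j\ge0,\qquad|\chi|_1\le1,\qquad\mathbb E\big|X(G^y)-X(G')-\chi\big|\to0,\tag{14}$$
uniformly in $u$ and $y$.

Let $r=\lceil\sqrt m/a\rceil$ and $K=r^{1/4}$, so that $r\to\infty$ and $a^2r/m\to0$. Write $v=\rho u+w$ with $w\perp u$. Let $\mathcal C$ be the set of $v$ near $u$ with $|w|\le K/a$. Since $N\mu(\mathcal C)\le1$, the matrix
$$T=Na^2\int_{\mathcal C}ww^Td\mu(v)$$
has trace at most $K^2$. Let $P$ be the orthogonal projection onto the span of $u$ and the eigenvectors of $T$ with eigenvalue greater than $K^2/r$. Then $P$ has rank at most $r$, and
$$\|P^\perp TP^\perp\|_{op}\le K^2/r,\qquad\int|Pv|^2d\mu\le r/m .$$

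Let $H=GP^\perp=G^yP^\perp$ and $G'=H+G''P$, where $G''$ is an independent copy of $G$. Let $\chi$ be the conditional expectation, given $G^yP$, of the contribution of $\mathcal C$ to $X(G^y)$. The independence and the first two assertions of (14) are immediate. The error in the third has four parts.

* *The contribution of $\mathcal C$ to $X(G^y)$, minus $\chi$.* The gradient in $H$ of its $j$th coordinate is $aN\int_{\mathcal C}\nabla\psi_j(a(G^yv-x_N))\,(P^\perp w)^Td\mu$. As in (3), its squared norm is at most $C\|P^\perp TP^\perp\|_{op}$. By the Gaussian Poincaré inequality, this part has $L^2$ norm at most $CK/\sqrt r$.

* *The contribution to $X(G^y)$ of near points outside $\mathcal C$.* Here $G^yv=\rho y+Gw$ has density at most $|w|^{-k}\le NK^{-k}$. These points have mass at most $1/N$, so their mean contribution is at most $CK^{-k}$.

* *The remaining contributions of points with $|Pv|>\frac12$.* These points include all near points, and have mass at most $4r/m$. The vector $G'v$ always has bounded density, and so does $G^yv$ when $v$ is far from $u$. The mean contribution is thus at most $Cr/m$.

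* *The difference of the contributions of points with $|Pv|\le\frac12$.* The vector $Hv$ has bounded density and is independent of $(G^yPv,G''Pv)$. Integrating over it first gives
$$N\,\mathbb E\big|\psi(a(G^yv-x_N))-\psi(a(G'v-x_N))\big|\le Ca\,\mathbb E|G^yPv-G''Pv|\le Ca|Pv| .$$
The total is at most $Ca\sqrt{r/m}$.

All four bounds tend to zero, which proves (14).

*Step 3: identifying the limit.* For $t$ with positive coordinates,
$$\mathbb EX_je^{-\langle t,X\rangle}=N\iint\psi_j(a(y-x_N))\,\varphi(y)\,\mathbb Ee^{-\langle t,X(G^y)\rangle}\,dy\,d\mu(u).$$
The weight in this integral has total mass $\mathbb EX_j\to\lambda_j$. Mix the laws of $\chi$ according to the normalized weight, and pass to a subsequence along which the mixtures converge to probability measures $\pi_j$ on the simplex $\{\chi\ge0,|\chi|_1\le1\}$. By (14), the function $\Psi(t)=-\log\mathbb Ee^{-\langle t,X_\infty\rangle}$ satisfies
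$$\partial_j\Psi(t)=\lambda_j\int e^{-\langle t,\chi\rangle}\pi_j(d\chi).\tag{15}$$

If $\mu$ is uniform on $N$ points, the only support point near $u$ is $u$ itself, so $\chi=\psi(a(y-x_N))$. Then (15) integrates to $\Psi(t)=\lambda\int(1-e^{-\langle t,\psi\rangle})\,dz$. This is the Laplace exponent of $(\Pi_\lambda(\psi_j))$.

In general, symmetry of the second derivatives of $\Psi$ and uniqueness of Laplace transforms give $\lambda_j\chi_l\,\pi_j=\lambda_l\chi_j\,\pi_l$. On $\{\chi\ne0\}$ define $\Lambda=|\chi|_1^{-1}\sum_l\lambda_l\pi_l$. Then $\chi_j\Lambda=\lambda_j\pi_j$ there, and (15) integrates to
$$\Psi(t)=\langle t,b\rangle+\int\big(1-e^{-\langle t,\chi\rangle}\big)\Lambda(d\chi),\qquad b_j=\lambda_j\pi_j(\{0\}).$$
So $X_\infty$ is distributed as $b$ plus the sum of the points of a Poisson process with intensity $\Lambda$.

Independently replace each point $\chi$ by the $j$th basis vector with probability $\chi_j$, and by $0$ with probability $1-|\chi|_1$. Replace $b$ by a vector of independent Poisson variables with means $b_j$. The result has the law of $(P_j)$, and its conditional mean given the original process is $X_\infty$. Jensen's inequality gives the convex order. $\square$

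### 6.3. Summing the local contributions

*Proof of Proposition 10.* Fix $R>0$. Apply (10) to $\nu-\gamma$ with $\ell=R/a$, choosing $J$ so that $2^J\ell\in(\frac12,1]$. By (13), a grid of mesh $s\le1$ satisfies
$$\sum_Q\mathbb E|(\nu-\gamma)(Q)|\le C\big(N^{-1/2}s^{-k/2}+m^{-1/2}\big).$$
For $f\in\mathcal F$, the coefficients at mesh $s$ in the last two sums of (10) are at most $Cs$. The smoothness and decay of $\varphi$ give $\sum_{\mathcal Q_0}U_Q(\gamma)\le C\ell^2$. Hence
$$a\,\mathbb E\|\nu-\gamma\|\le a\sum_{Q\in\mathcal Q_0}\mathbb EU_Q(\nu)+CR^{1-k/2}+o(1).$$

For $x\in\mathbb R^k$, let $x_N$ be the center of the cell containing $x$, and let $\xi_x$ be the corresponding rescaled measure. The first term on the right equals $\int R^{-k}\mathbb EU_{Q_R}(\xi_x)\,dx$. For large $N$ the integrand is at most $CR\sup_{|y-x|\le1}\varphi(y)$. Lemma 12, the reverse Fatou lemma and scaling bound the upper limit of this term by
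$$\int R^{-k}\,\mathbb EU_{Q_R}(\Pi_{\varphi(x)})\,dx=\int\varphi^{1-1/k}\,\beta(R\varphi^{1/k})\,dx .$$
By Lemma 11 and dominated convergence, this tends to $\beta_k\int\varphi^{1-1/k}=c_k$ as $R\to\infty$.

For the lower bound, choose on each cell a 1-Lipschitz function vanishing on its boundary. These glue to a member of $\mathcal F$ once $\ell\sqrt k\le1/\sigma$. So $\|\nu-\gamma\|\ge\sum_{\mathcal Q_0}U^\circ_Q(\nu-\gamma)$. In the uniform case, Lemma 12 and Fatou's lemma give
$$\liminf a\,\mathbb E\|\nu-\gamma\|\ge\int\varphi^{1-1/k}\,\beta^\circ(R\varphi^{1/k})\,dx .$$
Let $R\to\infty$, and use Lemma 11 and Fatou's lemma again. $\square$

## 7. Letting $k$ grow

As in Reeves [19], we smooth the projection with Gaussian noise. To retain the constant, we estimate the smoothed density in $L^q$ with $q$ close to one, as in soft-covering arguments in information theory [12].

**Proposition 13.** *Let $k,m\to\infty$ and $r_*=m^{-1/k}$. Then $\Delta\ge(1-o(1))\min\{2,\sigma\sqrt k\,r_*\}$. If $\sigma\sqrt k\,r_*\le2$, then $\mathbb E\|\tilde\nu-\gamma\|\le(1+o(1))\sqrt k\,r_*$ for $m$-spread measures.*

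*Proof.* Fix $\epsilon\in(0,1)$. Let $E\subset\mathbb R^k$ have at most $N=\lceil m\rceil$ points. The unit ball has volume at most $(2\pi e/k)^{k/2}$. Bounding $\varphi$ on $\{|z|^2\ge(1-\epsilon)k\}$ therefore gives
$$\mathbb P\big[\operatorname{dist}(Z,E)\le(1-\epsilon)\sqrt k\,N^{-1/k}\big]\le\mathbb P\big[|Z|^2<(1-\epsilon)k\big]+(1-\epsilon)^ke^{\epsilon k/2}\to0 .$$
Take $\sigma E$ to be the projected data. The test function $\min\{2,\operatorname{dist}(\cdot,\sigma E)\}-1$ proves the lower bound.

For the upper bound, note that $r_*\to0$. The error in (2) is at most $(k+1)r_*^{k/2}=o(\sqrt k\,r_*)$, so we may work with $\nu$.

For $0<r\le1$ let $P_rf(x)=\mathbb Ef(\sqrt{1-r^2}\,x+rZ)$, and let $K_r$ be the kernel of $P_r$ with respect to $\gamma$. Put $\alpha=k^{-1/2}$ and $q=1+\alpha$. A Gaussian integral gives
$$\iint K_r^q\,d\gamma\,d\gamma=r^{-k\alpha}\big(1-\alpha^2(1-r^2)\big)^{-k/2}\le2r^{-k\alpha}.$$
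The map $g\mapsto(\nu-\gamma)(g)$ has norm at most $2$ from $L^1(\gamma)$ to $L^1(\mathbb P)$. By (3), it has norm at most $m^{-1/2}$ from $L^2$ to $L^2$. By the Riesz–Thorin theorem, its $L^q$ norm is at most $2m^{-\alpha/q}$. Hence $p_r(y)=\nu(K_r(\cdot,y))$ satisfies
$$\mathbb E\|p_r-1\|_{L^q(\gamma)}\le4(r/r_*)^{-\kappa},\qquad\kappa=\frac k{\sqrt k+1}.\tag{16}$$

Let $r_j=\min\{1,2^j(1+\epsilon)r_*\}$ for $j\ge0$, stopping when $r_j=1$. Then $P_{r_{j+1}}=P_{r_j}P_{s_j}$ for some $s_j\le r_{j+1}\le2r_j$. Since $P_1f$ is constant and $P_r$ preserves $\gamma$,
$$(\nu-\gamma)(f)=\nu(f-P_{r_0}f)+\sum_j\int(f-P_{s_j}f)(p_{r_j}-1)\,d\gamma .$$
For 1-Lipschitz $f$ we have $|f-P_sf|(x)\le s\sqrt k+s^2|x|$. The exponent conjugate to $q$ is $1+\sqrt k$, and the corresponding norm of $|Z|$ is at most $C\sqrt k$. Hölder's inequality and (16) give
$$\mathbb E\|\nu-\gamma\|\le\sqrt k\,r_0\Big(1+r_0+C(1+\epsilon)^{-\kappa}\sum_{j\ge0}2^{j(1-\kappa)}\Big)=(1+\epsilon+o(1))\sqrt k\,r_* .$$
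Since $\epsilon$ was arbitrary, the proof is complete. $\square$

## 8. Summary: proofs of the theorems

*Proof of Theorem 2.* Part 1 is Proposition 6. Parts 2 and 3 follow from (2) together with Propositions 9 and 10, the latter with $N=\lceil m\rceil$ and $\delta=\frac12$. Part 4 follows from Proposition 13 and the bound $D\le2$. $\square$

*Proof of Theorem 1.* By Lemma 4, it suffices to show that
$$\sigma\mathbb E\|\tilde\nu-\gamma\|\le(1+o(1))\Delta$$
along every sequence of dimensions and $m$-spread measures with $m\to\infty$. Passing to subsequences, we may assume that $m/d$ converges and that $k$ is either constant or tends to infinity.

For $k=1$ use Proposition 6. For $k=2$ use Proposition 9 and (2). For $k\to\infty$ use Proposition 13 and $\sigma\|\tilde\nu-\gamma\|\le2$.

For constant $k\ge3$, Chebyshev's inequality shows that Proposition 10 applies with $N=(1-\delta)^2m$, for any $\delta\in(0,\frac12]$. Together with (2), it gives
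$$\limsup m^{1/k}\,\mathbb E\|\tilde\nu-\gamma\|\le(1-\delta)^{-2/k}c_k .$$
Let $\delta\to0$ and use part 3 of Theorem 2. The tail bound follows from (1). $\square$

*Proof of Theorem 3.* Discard the vectors with $|x_i|^2<\sigma^2d/2$. They form a fraction at most $2A/d$ of the data. Let $\mu$ be uniform on the directions of the remaining $N\sim n$ vectors. Eventually $\mu$ is $m$-spread with $m=\sigma^2d/(4B)$, and no two of its points are near each other. Thus the second assertion of Proposition 10 applies.

Moving mass as in the proof of Lemma 4, and using (2), we get
$$\big|\mathbb ED-\sigma\mathbb E\|\nu-\gamma\|\big|=O\big(A/d+d^{-1/2}\big)=o(n^{-1/k}).$$
Hence $n^{1/k}\mathbb ED\to\sigma c_k$. Apply (1) with $t=\eta n^{-1/k}/2$. $\square$
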